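\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage{geometry}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\bi}[1]{\boldsymbol{#1}}
\newcommand{\eop}{\hfill$\Box$\medskip}

\begin{document}

\title{The price of model-free screening: exact tail exponents for the Gini distance correlation and a Hodges--Lehmann theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Screening by the Gini distance correlation (GDC) needs no classification model. We determine how many features it can handle, and how much it loses when a linear discriminant model happens to be true. We first find the exponent of the upper tail of the sample GDC for arbitrary class distributions. The bounds hold in finite samples and need no moments, and their constants depend on neither the group size nor the number of classes. They give matching sufficient and necessary conditions for sure screening. We then prove a Hodges--Lehmann theorem. For every error distribution with finite variance, the efficiency of marginal GDC screening relative to ANOVA screening exceeds $7/9$, and $7/9$ cannot be replaced by $4/5$. For groups of size $q$ with isotropic errors, the worst efficiency has order $1/q$, but log-concave errors admit a bound free of $q$. For i.i.d.\ coordinates, the efficiency tends to one as $q\to\infty$ exactly when the skewness is zero and the kurtosis is at most $9$.
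\end{abstract}

\noindent{\bf Keywords:} Asymptotic relative efficiency; Energy statistics; Gini distance correlation; Group screening; Self-normalized large deviations; Sure independence screening.

\vskip.2cm
\noindent{\textit{MSC 2020 subject classification}: 62H30, 62G20, 60F10}

\section{Introduction}

Sure independence screening \cite{Fan08} reduces a very large set of predictors by keeping those most correlated with the response. Model-free versions replace the Pearson correlation by an index that detects any form of dependence. Examples are the distance correlation \cite{Li12}, the mean variance index \cite{Cui15}, the projection correlation \cite{Liu22} and, recently, a copula divergence \cite{Cheng26}. For classification, Sang and Dang \cite{Sang23} rank groups of predictors by the Gini distance correlation (GDC) of \cite{Dang21}, a normalized form of the $K$-sample energy statistic \cite{Rizzo10}. They prove sure screening under sub-exponential tails. With signals of order $n^{-\kappa}$, their theorem allows $r$ groups with $\log r$ of order at most $n^{(1-2\kappa)/3}$.

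Theorems of this kind give sufficient conditions with unspecified constants, so they cannot tell which of two screening methods is better. That question is usually left to simulation. In the linear discriminant example of \cite{Sang23}, the GDC is about as good as the ANOVA $R^2$ under normal errors. It is far better under $t(2)$ errors, which the theory there does not cover. This suggests that little is lost by being model-free. Hodges and Lehmann \cite{HL56} proved a statement of this type for the Wilcoxon test, whose efficiency relative to the $t$-test is never below $0.864$. Related bounds are known for multivariate rank tests \cite{Hallin08,Deb21}. For energy-type statistics, efficiencies have been computed at particular distributions \cite{Baringhaus10,Nikitin95}, but we know of no bound that holds for all of them. Sharp limits for classification with rare features are available in Gaussian models \cite{Moryoussef26}.

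To compare screening methods one needs the exact exponent of their false selection probabilities, far out in the tail. For degenerate $U$-statistics with bounded kernels, such exponents were studied in \cite{Nikitin01}. Shao \cite{Shao97} showed that self-normalization removes the moment conditions for Student's statistic; see also \cite{Jing08}, and \cite{Dembo06} for Hotelling's statistic in fixed dimension. Ge, Sang and Shao \cite{Ge25} treat degenerate $U$-statistics with a normalizer built from the eigenfunctions of the kernel. These results do not apply to the GDC with unbounded predictors.

This paper has three main results.
\begin{enumerate}
\item The upper tail of the sample GDC is given by an entropy minimization, uniformly over all class distributions, group sizes and numbers of classes (Theorem \ref{tail}). Neither moments nor independence of the response is assumed. This locates the threshold for sure screening model by model (Theorem \ref{screen}).
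\item In the linear discriminant model, marginal GDC screening asymptotically never needs more than $9/7$ times the sample size of $R^2$ screening. For some errors it needs more than $5/4$ times that size (Theorem \ref{HL}).
\item For large groups the loss depends on the fluctuation of the norm of the error. It can vanish, and it can be as large as the order of the group size (Theorem \ref{groups}).
\end{enumerate}

The upper tail bound uses a small pilot subsample to choose a convex set of distributions, to which an inequality of Csisz\'ar \cite{Csiszar84} applies. Covering by convex sets is known in nonlinear large deviations \cite{Cook20}, and linearizing a quadratic form through a subsample is known in dense optimization \cite{Arora99}. The point here is that the pilot never has to estimate the denominator of the GDC, so no moments are needed.

Section \ref{sec:fc} gives the tail bounds and the screening threshold. Section \ref{sec:eff} compares GDC and $R^2$ screening. Section \ref{sec:conclusion} discusses what remains open, and the Appendix contains the proofs.

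\section{Grouped feature screening}\label{sec:fc}

The response has $K\ge2$ classes, and the predictors form $r$ groups $\bi X_{(1)},\dots,\bi X_{(r)}$. We condition on the labels throughout. Class $k$ has $n_k\ge2$ observations, and we put $n=\sum_kn_k$, $p_k=n_k/n$, $n_*=\min_kn_k$ and $p_*=n_*/n$. The observations are independent, and identically distributed within each class.

\subsection{Gini distance correlation}

Consider one group, with values in $\R^q$ and class distributions $F_1,\dots,F_K$. For a distribution $G$ with finite mean, let $\Delta(G)=\iint\|\bi x-\bi x'\|\,dG\,dG$ be its Gini mean difference. For $\bi G=(G_1,\dots,G_K)$ put $\bar G=\sum_kp_kG_k$. When $0<\Delta(\bar G)<\infty$, the GDC is
\[
\rho(\bi G)=1-\frac{\sum_kp_k\Delta(G_k)}{\Delta(\bar G)} .
\]
The estimator $\hat\rho$ of \cite{Sang23} replaces each mean difference by the average distance over distinct pairs of observations. Let $\tilde\rho$ be the value of $\rho$ at the empirical class distributions. Both are set to zero if all observations coincide. The two kinds of averages differ by the factors $n_k/(n_k-1)$ and $n/(n-1)$, so
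\begin{equation}\label{UV}
\tilde\rho-2/n_*\le\hat\rho\le\tilde\rho .
\end{equation}

By Schoenberg's theorem \cite{Schoenberg38}, there is a continuous map $\phi$ from $\R^q$ into a separable Hilbert space with $\|\bi x-\bi x'\|=\frac12\|\phi(\bi x)-\phi(\bi x')\|^2$. For a $K$-tuple $\bi a$ of vectors in that space, write
\[
\bar a=\sum_kp_ka_k,\qquad |\bi a|^2=\sum_kp_k\|a_k\|^2,\qquad V(\bi a)=\sum_kp_k\|a_k-\bar a\|^2=|\bi a|^2-\|\bar a\|^2 .
\]
Thus $\sqrt V$ is a seminorm bounded by $|\cdot|$. With $\mu_k=\int\phi\,dG_k$,
\begin{equation}\label{anova}
\Delta(\bar G)=\int\|\phi-\bar\mu\|^2d\bar G,\qquad \rho(\bi G)=V(\bi\mu)/\Delta(\bar G).
\end{equation}
In other words, the GDC is the ANOVA $R^2$ of $\phi(\bi X)$.

\subsection{The tail of the sample GDC}

Let $\KL$ denote the Kullback--Leibler divergence. Define
\[
D(\bi G)=\sum_kp_k\KL(G_k\|F_k),\qquad I(t)=\inf\{D(\bi G):\ 0<\Delta(\bar G)<\infty,\ \rho(\bi G)\ge t\},
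\]
with $\inf\emptyset=\infty$. The $F_k$ themselves need not have means.

\begin{theorem}\label{tail}
There is an absolute constant $C$ with the following property. Let $q$, $K$, the class sizes and $F_1,\dots,F_K$ be arbitrary. If $\epsilon\in(0,1)$, $t\in(0,1]$ and $n_*t\ge C\epsilon^{-5}$, then
\[
e^{-C\epsilon^{-4}}\exp\{-(1+\epsilon)nI((1+\epsilon)t)\}\le P(\hat\rho\ge t)\le P(\tilde\rho\ge t)\le2\exp\{-(1-\epsilon)nI((1-\epsilon)t)\}.
\]
\end{theorem}

The theorem covers moderate and large deviations at once. For a group that is independent of the response, the exponent has a simple form near zero. Let $F$ have a finite mean, let $\bi Z,\bi Z'$ be independent with law $F$, and set
\begin{equation}\label{lambda}
\lambda(F)=\sup_\xi\big\{-\E\,\xi(\bi Z)\xi(\bi Z')\|\bi Z-\bi Z'\|\big\}=\sup_\xi\|\E\,\xi(\bi Z)\phi(\bi Z)\|^2 .
\end{equation}
The supremum is over bounded $\xi$ with $\E\xi(\bi Z)=0$ and $\E\xi(\bi Z)^2\le1$. This is the largest eigenvalue of the covariance operator of $\phi(\bi Z)$, whose trace is $\Delta(F)$.

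\begin{theorem}\label{mdp}
Let $F_1=\dots=F_K=F$ be a fixed nondegenerate distribution with finite mean, and let $p_*$ be bounded away from zero. Then $I(t)\sim t\Delta(F)/(2\lambda(F))$ as $t\to0$, uniformly in the $p_k$. Consequently, whenever $t\to0$ and $nt\to\infty$,
\[
\log P(\hat\rho\ge t)\sim-\frac{\Delta(F)}{2\lambda(F)}\,nt .
\]
\end{theorem}

The only moment assumed is the one needed to define the GDC.

\subsection{The threshold for sure screening}

Let ${\cal A}\ne\emptyset$ index the active groups and ${\cal I}$ the others. Write $\rho_l$, $\hat\rho_l$, $I_l$ and $\Delta_l$ for the GDC, its estimator, the rate function and the pooled mean difference of group $l$. The procedure of \cite{Sang23} keeps the set $\hat{\cal A}$ of the $d$ groups with the largest $\hat\rho_l$. Everything may depend on $n$. We put $\rho_*=\min_{l\in{\cal A}}\rho_l$ and use the following conditions.

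\begin{description}
\item[C1] $|{\cal A}|$ is bounded, $|{\cal A}|\le d\le r$, and $n_*\rho_*\to\infty$.
\item[C2] The ratios $\|\bi X_{(l)}-\bi X'_{(l)}\|/\Delta_l$, for two independent draws from the pooled distribution, are uniformly integrable over $l\in{\cal A}$ and $n$.
\item[C3] Given the labels, the groups in ${\cal I}$ are mutually independent.
\end{description}

Conditions \textbf{C1} and \textbf{C2} place no restriction on the inactive groups, which may be heavy-tailed and correlated with the response. Condition \textbf{C3} is used only for the converse. It rules out, for instance, that all inactive groups are copies of one. For $|\epsilon|<1$ let
\[
N(\epsilon)=\sum_{l\in{\cal I}}\exp\{-(1+\epsilon)\,nI_l((1+\epsilon)\rho_*)\}.
\]

\begin{theorem}\label{screen}
Assume \textbf{C1} and \textbf{C2}, and fix $\epsilon\in(0,1)$.
\begin{enumerate}
\item[(a)] If $N(-\epsilon)/d\to0$, then $P({\cal A}\subseteq\hat{\cal A})\to1$.
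\item[(b)] If \textbf{C3} holds and $N(\epsilon)/d\to\infty$, then $P({\cal A}\subseteq\hat{\cal A})\to0$.
\end{enumerate}
\end{theorem}

Taking $d=|{\cal A}|$ gives the threshold for ranking every active group above every inactive one.

\begin{remark}\label{general}
The proofs of Theorems \ref{tail}--\ref{screen} use the distance only through (\ref{anova}). They hold for any measurable map $\phi$ into a separable Hilbert space, with $\frac12\|\phi(\bi x)-\phi(\bi x')\|^2$ in place of the distance and $\E\|\phi\|^2<\infty$ in place of a finite mean. By (\ref{UV}) they also hold for $\tilde\rho$. This covers the kernel GDC of \cite{Zhang19}. With $\phi(\bi x)=\bi x$ it covers the ANOVA $R^2$, the ratio of the between-class to the total sum of squares. In that case $\lambda(F)$ is the largest eigenvalue of the covariance matrix.
\end{remark}

\section{Efficiency in linear discriminant analysis}\label{sec:eff}

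Fix a nondegenerate error distribution $F$ on $\R^q$ with finite mean, and a unit vector $\bi\theta$. In class $k$, let
\begin{equation}\label{lda}
\bi X_{(l)}=s\,c_{lk}\bi\theta+\bi Z_{(l)}\quad(l\in{\cal A}),\qquad \bi X_{(l)}=\bi Z_{(l)}\quad(l\in{\cal I}),
\end{equation}
where the $\bi Z_{(l)}$ are independent with law $F$, $\sum_kp_kc_{lk}=0$ and $\sum_kp_kc_{lk}^2=1$. We assume that $|{\cal A}|$ and $1/p_*$ are bounded, $|{\cal A}|\le d\le r$, $s\to0$ and $ns^2\to\infty$.

Put $L_n=\log(r/d)/(ns^2)$. We say that a screening method has \emph{capacity} $L$ if $P({\cal A}\subseteq\hat{\cal A})$ tends to one whenever $\limsup L_n<L$, and tends to zero whenever $\liminf L_n>L$. With $\psi$ the characteristic function of $F$ and $\bi g\sim N(\bi0,\bi I_q)$, let
\begin{equation}\label{b}
b(F,\bi\theta)=\sqrt{2/\pi}\int_0^\infty\E\big[\langle\bi g,\bi\theta\rangle^2|\psi(y\bi g)|^2\big]\,dy\in(0,\infty].
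\end{equation}
For $q=1$ this equals $\pi^{-1}\int|\psi|^2$. By Plancherel's theorem it is $2\int f^2$ if $F$ has a square integrable density $f$, and infinite otherwise.

\begin{theorem}\label{capacity}
In model (\ref{lda}), GDC screening has capacity $b(F,\bi\theta)/(2\lambda(F))$. If $F$ has covariance matrix $\sigma^2\bi I_q$, then $R^2$ screening has capacity $1/(2\sigma^2)$.
\end{theorem}

The sample size required by $R^2$ screening, divided by that required by GDC screening, is therefore asymptotically
\[
e(F,\bi\theta)=\frac{\sigma^2\,b(F,\bi\theta)}{\lambda(F)} .
\]
This efficiency does not depend on the class proportions or on the growth rate of $r$. For $q=1$ we write $e(F)$.

\subsection{Marginal screening}

\begin{theorem}[Hodges--Lehmann bound]\label{HL}
Over all nondegenerate distributions $F$ on $\R$ with finite variance,
\[
\frac79<\inf_Fe(F)<\frac45 .
\]
\end{theorem}

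No symmetry, smoothness or unimodality is assumed. The upper bound comes from the slightly bimodal density $\frac{15}{28}(1-x^2)(1+2x^2)$ on $[-1,1]$. \\

\noindent{\bf\textit{Example 3.1 (Common error distributions)}}

Formula (\ref{lam1}) in the Appendix gives $e=\pi^2/12\approx0.82$ for uniform errors, by Wirtinger's inequality. It gives $e=\pi^2/9\approx1.10$ for logistic errors, by (\ref{legendre}). In general $\lambda(F)^2$ is at most the sum of all the squared eigenvalues, which is the squared distance variance. For standard normal errors the latter is $4(1+\pi/3-\sqrt3)/\pi$ \cite{Szekely07} and $b=\pi^{-1/2}$, so $e>0.89$. For $t(\nu)$ errors, $\lambda\le\Delta$ shows that $e\to\infty$ as $\nu\downarrow2$. At $\nu=2$, GDC screening still has positive capacity. This agrees with the simulations in \cite{Sang23}.

\begin{remark}
The same calculation applies to a single test of level $\alpha\to0$, with $1/\alpha$ in place of $r/d$. Thus $e(F)$ is also the efficiency of the normalized energy test relative to the ANOVA $F$-test, or to the $t$-test when $K=2$, in the intermediate sense of Kallenberg \cite{Kallenberg83}.
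\end{remark}

\subsection{Group screening}

\begin{theorem}\label{groups}
Let $F$ have covariance matrix $\sigma^2\bi I_q$, and let $\bi\theta$ be any unit vector. There are absolute constants $c_0,C_0>0$ such that the following hold.
\begin{enumerate}
\item[(a)] $e(F,\bi\theta)\ge1/(3q+3)$. For every $q$, some scale mixture of two normal distributions has $e(F,\bi\theta)\le C_0/q$.
\item[(b)] If $F$ is log-concave, then $e(F,\bi\theta)\ge c_0$.
\item[(c)] Let the coordinates be i.i.d.\ from a fixed distribution with a square integrable density, a finite eighth moment, skewness $\gamma$ and kurtosis $\beta$. Then, uniformly in $\bi\theta$,
\[
\lim_{q\to\infty}e(F,\bi\theta)=\frac{16}{\beta+7+\sqrt{(\beta-9)^2+32\gamma^2}} .
\]
The limit is at most one, with equality if and only if $\gamma=0$ and $\beta\le9$.
\end{enumerate}
\end{theorem}

Part (b) rests on the thin-shell theorem of Klartag and Lehec \cite{Klartag25}. Parts (b) and (c) expand the distance around its typical value, as is usual for energy statistics in high dimension \cite{Chakraborty21}. \\

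\noindent{\bf\textit{Example 3.2 (Large groups)}}

For normal, uniform, logistic or Laplace coordinates the limit in (c) is one, so a large group is screened without a model at no first-order cost. For exponential coordinates the limit is $2-\sqrt2$. For symmetric coordinates with $\beta>9$ it is $8/(\beta-1)$. Heavy tails can therefore favor the GDC in marginal screening and favor $R^2$ in large groups.

\section{Conclusions and Discussion}\label{sec:conclusion}

We have found the tail exponent of the sample GDC for arbitrary class distributions, and with it the threshold for GDC screening. In the linear discriminant model, marginal GDC screening keeps more than $7/9$ of the efficiency of $R^2$ screening, while its gain is unbounded. For groups no such constant exists without a condition on the errors, because a fluctuating error norm creates a large eigenvalue $\lambda(F)$ that produces false selections.

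Several questions remain. We have not identified the infimum in Theorem \ref{HL}; the proof places it between $0.7779$ and $0.797$. Our efficiencies concern vanishing error probabilities, as screening requires, and we make no claim about tests at a fixed level. The constant in Theorem \ref{tail} is large and has not been optimized. Finally, we took $|{\cal A}|$ bounded. Letting it grow requires control of the lower tail of $\hat\rho$, which behaves differently because a single outlier can push $\hat\rho$ toward zero.

\section{Appendix}

We begin with two lemmas. Parts (a) and (b) of the first are standard; part (a) is the inequality behind Csisz\'ar's bound for convex sets \cite{Csiszar84}. Throughout, $\omega(x)=x\log x-x+1\ge0$, so that $\KL(G\|F)=\int\omega(dG/dF)\,dF$ when $G\ll F$.

\begin{lemma}\label{kl}
\begin{enumerate}
\item[(a)] If $P=\bigotimes_iP_i$, $P(B)>0$, and $Q_i$ are the marginals of $P(\cdot\,|B)$, then $\log(1/P(B))\ge\sum_i\KL(Q_i\|P_i)$.
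\item[(b)] For any $P$, $Q$ and $B$, $Q(B)\log(1/P(B))\le\KL(Q\|P)+\log2$.
\item[(c)] If $G(B^c)=\pi_0\le\delta<1$ and $\delta>0$, then
\[
\KL(G(\cdot\,|B)\|F)\le(1-\delta)^{-2}\{\KL(G\|F)+\pi_0\log(1/\delta)\}.
\]
\end{enumerate}
\end{lemma}

\noindent{\bf Proof of Lemma \ref{kl}.}
Part (a) is the superadditivity of $\KL(P(\cdot\,|B)\|P)=\log(1/P(B))$, and (b) is the data processing inequality. For (c), assume $\KL(G\|F)<\infty$, and let $g=dG/dF$ and $T=\int_B\omega(g)\,dF+F(B^c)$. Then
\[
\KL(G(\cdot\,|B)\|F)=\frac{T-\pi_0}{1-\pi_0}-\log(1-\pi_0)\le\frac{T}{1-\delta}.
\]
The tangent to $\omega$ at $\delta$ gives $\omega(g)\ge1-\delta+g\log\delta$. Using this on $B^c$, we get $\KL(G\|F)\ge(1-\delta)T-\pi_0\log(1/\delta)$. \eop

The second lemma is the main step toward Theorem \ref{HL}. Write $m=m(u)=u(1-u)$.

\begin{lemma}\label{key}
Let $\int_0^1h=0$, $\int_0^1h^2=1$ and $H(u)=\int_0^uh$. Then $R=(m-\frac34H^2)^{1/2}$ satisfies $\int_0^1R\,du\ge0.294$.
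\end{lemma}

\noindent{\bf Proof of Lemma \ref{key}.}
Let $\chi_u=\bi1_{[0,u]}-u\in L^2[0,1]$. Since $\|\chi_u\|^2=m(u)$ and $\langle\chi_u,h\rangle=H(u)$, we have
\[
R(u)=\|\chi_u-\tfrac12H(u)h\| .
\]
We compare $h$ with $h_0=\sqrt3(1-2u)$, for which $H_0=\sqrt3m$ and $R_0^2=m-\frac94m^2$. Put $c=\langle h,h_0\rangle$ and $U=H-cH_0$. By the Cauchy--Schwarz inequality,
\begin{align}
RR_0&\ge\langle\chi_u-\tfrac12Hh,\ \chi_u-\tfrac12H_0h_0\rangle=m-\tfrac12H^2-\tfrac12H_0^2+\tfrac14cHH_0\nonumber\\
&=R_0^2+\tfrac14(1-c^2)H_0^2-\tfrac12U^2-\tfrac34cH_0U .\label{cert}
\end{align}
We will divide by $R_0$ and integrate.

Let $P_j$ be the orthonormal Legendre polynomials on $[0,1]$, and let $Q_j(u)=\int_0^uP_j$ for $j\ge1$. From $(mP_j')'=-j(j+1)P_j$ we get
\begin{equation}\label{legendre}
\int_0^1\frac{Q_iQ_j}{m}\,du=\frac{\delta_{ij}}{j(j+1)} .
\end{equation}
Split $h-ch_0$ into its part of odd degrees $j\ge3$ and its part of even degrees $j\ge2$. Call their norms $s_1$ and $s_2$, so that $c^2+s_1^2+s_2^2=1$. Correspondingly $U=U_1+U_2$, where $U_1$ is symmetric and $U_2$ is antisymmetric about $1/2$. By (\ref{legendre}),
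\[
\int\frac{U_1^2}m\le\frac{s_1^2}{12},\qquad\int\frac{U^2}m\le\frac{s_1^2}{12}+\frac{s_2^2}6,\qquad\int\frac{H_0U_1}m=0 .
\]

Three explicit integrals are needed. Let $\mathsf K=1.9109897\ldots$ and $\mathsf E=1.3184721\ldots$ be the complete elliptic integrals of modulus $3/4$. The substitution $u=\sin^2(x/2)$ gives the first two integrals, and the third has a rational integrand:
\begin{gather*}
J_1=\int\frac m{R_0}=\frac89(\mathsf K-\mathsf E)=0.52668\ldots,\qquad J_2=\int\frac{m^2}{R_0}=\frac2{243}(41\mathsf K-50\mathsf E)=0.102279\ldots,\\
J_3=\int\frac{m^3}{R_0^2}=\frac{16}{81}\Big(\frac{16}{3\sqrt7}\arcsin\frac34-\frac{11}8\Big)=0.066080\ldots .
\end{gather*}
Hence $\int R_0=J_1-\frac94J_2>0.2965$ and $\int H_0^2/R_0=3J_2$. Since $m/R_0\le2/\sqrt7$,
\[
\frac12\int\frac{U^2}{R_0}\le\frac{s_1^2}{12\sqrt7}+\frac{s_2^2}{6\sqrt7}.
\]
By symmetry, orthogonality and the Cauchy--Schwarz inequality,
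\[
\Big(\int\frac{H_0U}{R_0}\Big)^2=\Big(\int\Big(\frac m{R_0}-6J_2\Big)\frac{H_0U_1}m\Big)^2\le(3J_3-18J_2^2)\frac{s_1^2}{12}\le\frac{0.01}{12}s_1^2 .
\]
Now $\frac34J_2-\frac1{12\sqrt7}>0.045$, $\frac34J_2-\frac1{6\sqrt7}>0$ and $\frac34(0.01/12)^{1/2}<0.0217$. So (\ref{cert}) yields
\[
\int R\ge0.2965+0.045s_1^2-0.0217|c|s_1 .
\]
Finally $0.0217|c|s_1\le0.0025c^2+0.0475s_1^2$ and $c^2+s_1^2\le1$, which gives $\int R\ge0.294$. \eop

\noindent{\bf Proof of Theorem \ref{tail}.}
We take $C=2^{20}$. The middle inequality follows from (\ref{UV}).

\smallskip
\emph{Upper bound.} Let $\delta=\epsilon/5$, so that $n_*t\ge16\delta^{-3}$. Call the first $m_k=\lfloor\delta n_k\rfloor$ observations of class $k$ the pilot sample, and the other $m_k'=n_k-m_k$ the main sample. Then $m_k'\ge m_k\ge\delta n_*/2$ and $m_k'\ge(1-\delta)n_k$. Let $\bi a$, $\bi a'$ and $\hat{\bi\mu}$ be the class means of $\phi$ in the pilot, main and full samples. Let $\hat G_k$ be the empirical distribution of class $k$ in the main sample. Put $v=\sqrt{V(\bi a)}/(1-\delta)$, which depends only on the pilot. Let $B$ be the event that $v>0$ and
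\begin{equation}\label{convex}
|\bi a'-\bi a|\le\delta v,\qquad\sum_kp_k\int\|\phi-\bar a\|^2d\hat G_k\le\frac{(1+\delta^2)v^2}{(1-\delta)t}.
\end{equation}

We first show that $P(\tilde\rho\ge t)\le2P(B)$. Condition on the unordered sample of each class, and suppose that $\tilde\rho\ge t$. Write $\tilde\Delta_k$ and $\tilde\Delta$ for the mean differences of the class and pooled empirical distributions, and $\tilde V=V(\hat{\bi\mu})\ge t\tilde\Delta>0$. The pilot is now a simple random subsample of each class. Since $\sum_kp_k\tilde\Delta_k\le\tilde\Delta$, the conditional mean of $|\bi a'-\bi a|^2$ is
\[
\sum_kp_k\Big(\frac1{m_k}+\frac1{m_k'}\Big)\frac{n_k}{n_k-1}\tilde\Delta_k\le\frac{8\tilde\Delta}{\delta n_*}\le\frac{\delta^2\tilde V}2 .
\]
So $|\bi a'-\bi a|^2\le\delta^2\tilde V$ with conditional probability at least $1/2$. Suppose this holds. Each $\hat\mu_k$ lies on the segment from $a_k$ to $a_k'$, so $|\hat{\bi\mu}-\bi a|^2\le\delta^2\tilde V$, and therefore $v^2\ge\tilde V$. This gives $v>0$ and the first inequality in (\ref{convex}). Also, $\hat G_k$ is at most $(1-\delta)^{-1}$ times the empirical distribution of the whole class. The left side of the second inequality is thus at most
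\[
\frac{\tilde\Delta+|\hat{\bi\mu}-\bi a|^2}{1-\delta}\le\frac{(1/t+\delta^2)v^2}{1-\delta}.
\]
As $t\le1$, the event $B$ occurs. This proves the claim.

Next condition on the pilot only, and suppose that $B$ has positive conditional probability. Let $G_k=\E(\hat G_k\,|\,B,\text{pilot})$. By symmetry, this is the conditional law of each main observation in class $k$. The constraints (\ref{convex}) are convex in $(\hat G_1,\dots,\hat G_K)$, so by Jensen's inequality $\bi G$ and its means $\bi\mu$ satisfy them too. Hence $\sqrt{V(\bi\mu)}\ge(1-2\delta)v>0$, and $\Delta(\bar G)$ is at most the last bound in (\ref{convex}). It follows that
\[
\rho(\bi G)\ge\frac{(1-2\delta)^2(1-\delta)}{1+\delta^2}\,t\ge(1-5\delta)t=(1-\epsilon)t .
\]
By Lemma \ref{kl}(a),
\[
-\log P(B\,|\,\text{pilot})\ge\sum_km_k'\KL(G_k\|F_k)\ge(1-\epsilon)nI((1-\epsilon)t).
\]
Averaging the resulting probability bound over the pilot proves the upper bound.

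\smallskip
\emph{Lower bound.} Now let $\delta=\epsilon/16$, so that $n_*t\ge\delta^{-5}$. Take any $\bi G$ with $\rho(\bi G)\ge(1+\epsilon)t$ and $D(\bi G)<\infty$. If there is none, the bound is trivial. Translate and rescale $\phi$ so that $\bar\mu=0$ and $\int\|\phi\|^2d\bar G=1$. This changes no correlation, and now $V(\bi\mu)=\rho(\bi G)$.

Let $A=\{\|\phi\|^2\le n\delta^3\}$ and $\pi_k=G_k(A^c)$. Markov's inequality gives $\sum_kn_k\pi_k\le\delta^{-3}$, so $\pi_k\le\delta^2t$. Let $G_k'=G_k(\cdot\,|A)$ have means $\mu_k'$. Since $\mu_k-\mu_k'=(1-\pi_k)^{-1}\int_{A^c}(\phi-\mu_k)\,dG_k$, the Cauchy--Schwarz inequality gives $|\bi\mu-\bi\mu'|^2\le2\delta^2t$.

Draw the sample from $\bi G'$, and let $S$ be the sample average of $\|\phi\|^2$. Conditioning on $A$ does not increase the mean of $\|\phi\|^2$, so
\[
\E S\le1,\qquad\Var(S)\le\delta^3,\qquad\E|\hat{\bi\mu}-\bi\mu'|^2\le1/n_*\le\delta^5t .
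\]
With probability at least $1-2\delta$ we therefore have both $\tilde\Delta\le S\le1+\delta$ and $|\hat{\bi\mu}-\bi\mu|\le3\delta\sqrt t$. In that case, by (\ref{UV}),
\[
\hat\rho\ge\frac{(1-3\delta)^2}{1+\delta}(1+\epsilon)t-\frac2{n_*}\ge(1-8\delta)(1+\epsilon)t\ge t .
\]
Lemma \ref{kl}(b) and (c) now give, for the probability under the true distributions,
\[
(1-2\delta)\log\frac1{P(\hat\rho\ge t)}\le\frac{nD(\bi G)+\delta^{-3}\log(1/\delta)}{(1-\delta)^2}+\log2 .
\]
Thus $-\log P(\hat\rho\ge t)\le(1+\epsilon)nD(\bi G)+2\delta^{-4}$. Take the infimum over $\bi G$. \eop

\noindent{\bf Proof of Theorem \ref{mdp}.}
Write $\Delta=\Delta(F)$ and $\lambda=\lambda(F)$, and center $\phi$ under $F$.

For the upper bound on $I$, take $\xi$ as in (\ref{lambda}) with unit variance, and numbers $c_k$ with $\sum p_kc_k=0$ and $\sum p_kc_k^2=1$. For small $y$ let $dG_k=(1+yc_k\xi)\,dF$. Then $\bar G=F$, $\rho(\bi G)=y^2\|\int\xi\phi\,dF\|^2/\Delta$ and $D(\bi G)\sim y^2/2$. Optimizing over $\xi$ gives $\limsup I(t)/t\le\Delta/(2\lambda)$.

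For the lower bound, it is then enough to consider $\bi G$ with $D(\bi G)\to0$. Put $g_k=dG_k/dF$, $D_k=\int\omega(g_k)\,dF\le D(\bi G)/p_*$ and $S=\int\|\phi\|^2d\bar G$. By Pinsker's inequality $\bar G\to F$ in total variation, so $\liminf S\ge\Delta$. Fix $\delta\in(0,1)$ and $M>3$. We split $\mu_k=\int(g_k-1)\phi\,dF$ into three parts, and use $(x-1)^2\le2\max(1,x)\,\omega(x)$.

The part over $\{|g_k-1|\le\delta\}$ has squared norm at most $2(1+\delta)\lambda D_k$.

The set $B_k=\{|g_k-1|>\delta,\ g_k\le M\}$ has $F(B_k)=O(D_k)\to0$. The part over $B_k$ has squared norm at most $2MD_k\int_{B_k}\|\phi\|^2dF=o(D_k)$.

On $\{g_k>M\}$ we have $\omega(g_k)\ge g_k(\log M-1)$. The part over this set has squared norm at most
\[
G_k(g_k>M)\int\|\phi\|^2dG_k\le\frac{D_k\,S}{p_*(\log M-1)} .
\]

Combining the three bounds,
\[
\rho(\bi G)=\frac{|\bi\mu|^2-\|\bar\mu\|^2}{S-\|\bar\mu\|^2}\le\frac{|\bi\mu|^2}S\le D(\bi G)\Big\{\sqrt{\frac{2(1+\delta)\lambda}\Delta}+\frac1{\sqrt{p_*(\log M-1)}}+o(1)\Big\}^2 .
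\]
Letting $\delta\to0$ and $M\to\infty$ gives $\liminf I(t)/t\ge\Delta/(2\lambda)$. The second claim follows from Theorem \ref{tail}. \eop

\noindent{\bf Proof of Theorem \ref{screen}.}
We first show that $\hat\rho_l/\rho_l\to1$ in probability for $l\in{\cal A}$. Normalize so that $\bar\mu=0$ and $\Delta_l=1$. Then $\|\phi(\bi x)\|^2\le2\E\|\bi x-\bi X'_{(l)}\|$, so by \textbf{C2} the function $\|\phi\|^2$ is uniformly integrable under the pooled distributions. By truncation and Chebyshev's inequality, its sample average tends to one in probability. Moreover $\E|\hat{\bi\mu}-\bi\mu|^2\le1/n_*=o(\rho_l)$. Hence $\tilde\Delta\to1$ and $V(\hat{\bi\mu})/\rho_l\to1$ in probability, and (\ref{UV}) gives the claim.

Let $T(t)$ be the number of $l\in{\cal I}$ with $\hat\rho_l\ge t$.

(a) Take $t=(1-\epsilon/2)\rho_*$. With probability tending to one, all active groups have $\hat\rho_l\ge t$. Theorem \ref{tail} with $\epsilon/2$ gives $\E T(t)\le2N(-\epsilon)=o(d)$. As $d-|{\cal A}|+1\ge d/|{\cal A}|$, Markov's inequality shows that $T(t)\le d-|{\cal A}|$ with probability tending to one. On these two events ${\cal A}\subseteq\hat{\cal A}$.

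(b) Take $t=(1+\epsilon/3)\rho_*$, which is at most one because $N(\epsilon)>0$. With probability tending to one, some active group has $\hat\rho_l<t$. Theorem \ref{tail} with $\epsilon/3$ gives $\E T(t)\ge e^{-81C\epsilon^{-4}}N(\epsilon)$, so $\E T(t)/d\to\infty$. By \textbf{C3}, $\Var\,T(t)\le\E T(t)$. Hence $T(t)\ge d$ with probability tending to one, and that active group is discarded. \eop

\noindent{\bf Proof of Theorem \ref{capacity}.}
Let $\mu(x)=\E\phi(\bi Z+x\bi\theta)$ and $b=b(F,\bi\theta)$. The identity
\[
\|\bi z\|=\sqrt{2/\pi}\int_0^\infty\E\{1-\cos(y\langle\bi g,\bi z\rangle)\}\,y^{-2}dy
\]
gives
\[
\|\mu(x)-\mu(x')\|^2=\sqrt{2/\pi}\int_0^\infty\E\Big[\big\{2-2\cos\big(y(x-x')\langle\bi g,\bi\theta\rangle\big)\big\}|\psi(y\bi g)|^2\Big]\frac{dy}{y^2}.
\]
Divided by $(x-x')^2$, this is at most $b$, and by Fatou's lemma it tends to $b$ as $x-x'\to0$. Since $V(\bi\mu)=\frac12\sum_{j,k}p_jp_k\|\mu_j-\mu_k\|^2$, every active group has $\rho_l\to0$ and $\rho_l/s^2\to b/\Delta(F)$. Conditions \textbf{C1}--\textbf{C3} hold. By Theorem \ref{mdp},
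\[
\frac{\log\{|{\cal I}|/N(\pm\epsilon)\}}{ns^2}\to(1\pm\epsilon)^2\frac b{2\lambda(F)} .
\]
Theorem \ref{screen} with $\epsilon$ small gives the first claim. For $R^2$ use Remark \ref{general}, with $\|\mu(x)-\mu(x')\|^2=(x-x')^2$ and $\lambda=\sigma^2$. \eop

\noindent{\bf Proof of Theorem \ref{HL}.}
We may assume that $F$ has a density with $a=\int f^2<\infty$, since otherwise $e(F)=\infty$. As $F$ is continuous, any $\xi(Z)$ equals $h(F(Z))$ almost surely for some $h$, and $F(Z)$ is uniform. Using $|z-z'|=\int\{\bi1(z\le x)-\bi1(z'\le x)\}^2dx$ in (\ref{lambda}), we obtain
\begin{equation}\label{lam1}
\lambda(F)=2\sup_h\ell(h),\qquad\ell(h)=\int H(F(x))^2dx,\qquad e(F)=\frac{\sigma^2a}{\sup_h\ell(h)},
\end{equation}
where $h$ and $H$ are as in Lemma \ref{key}.

Put $\nu=0.294$. By the Cauchy--Schwarz inequality and Lemma \ref{key},
\[
a\int R(F(x))^2dx\ge\Big(\int R(F(x))f(x)\,dx\Big)^2\ge\nu^2 .
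\]
Also $\int F(1-F)\,dx=\mathrm{Cov}(Z,2F(Z))\le\sigma/\sqrt3$, which is Glasser's inequality \cite{Glasser62}. Since $\frac34H^2=m-R^2$,
\[
\frac34\ell(h)\le\frac\sigma{\sqrt3}-\frac{\nu^2}a\le\frac{\sigma^2a}{12\nu^2},
\]
where the last step is the arithmetic--geometric mean inequality. Hence $e(F)\ge9\nu^2=0.777924>7/9$.

For the upper bound take $f(x)=\frac{15}{28}(1-x^2)(1+2x^2)$ and $g(x)=x-\frac23x^3+\frac15x^5$ on $[-1,1]$. Let $h(F(x))=g(x)/\{\E g(Z)^2\}^{1/2}$. Integration by parts gives
\[
\E g(Z)^2=\Big(\int_{-1}^1g'(x)H(F(x))\,dx\Big)^2\le\ell(h)\int_{-1}^1g'^2=\frac{256}{315}\,\ell(h).
\]
Here $a=185/343$, and the moments of $Z$ of orders $2,4,6,8,10$ are
\[
\frac{13}{49},\quad\frac{19}{147},\quad\frac{125}{1617},\quad\frac{155}{3003},\quad\frac{37}{1001}.
\]
Therefore $\E g(Z)^2>0.14596$ and $e(F)\le\frac{13}{49}\cdot\frac{185}{343}\cdot\frac{256}{315}/0.14596<0.797$. \eop

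\noindent{\bf Proof of Theorem \ref{groups}.}
The efficiency is invariant under translation and scaling, so let $\E\bi Z=\bi0$ and $\sigma=1$. Put $w=\sqrt{2q}$.

(a) We have $|\psi(\bi t)|^2=\E\cos\langle\bi t,\bi Z-\bi Z'\rangle\ge1-\|\bi t\|^2$ and $\E\langle\bi g,\bi\theta\rangle^2\|\bi g\|^2=q+2$. Restricting (\ref{b}) to $y\le(q+2)^{-1/2}$ gives
\begin{equation}\label{blow}
b(F,\bi\theta)\ge\frac23\sqrt{\frac2{\pi(q+2)}} .
\end{equation}
Together with $\lambda(F)\le\Delta(F)\le w$, this proves the lower bound.

For the example, let $\bi Z=(1+\zeta/2)^{1/2}\bi g'$, where $\bi g'$ is standard normal and $\zeta$ is an independent random sign. Then $|\psi(\bi t)|^2\le e^{-\|\bi t\|^2/2}$, so $b\le\int_0^\infty(1+y^2)^{-(q+2)/2}dy=O(q^{-1/2})$. Taking $\xi(\bi Z)=\E(\zeta|\bi Z)$ in (\ref{lambda}) gives $\lambda(F)\ge\frac14(2\sqrt2-1-\sqrt3)\,\E\|\bi g'\|$, which is positive and of order $\sqrt q$.

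(b) Write $\xi=\xi(\bi Z)$ and $\xi'=\xi(\bi Z')$, with $\xi$ as in (\ref{lambda}). Expanding the square and using $\E\xi=0$ shows that
\begin{equation}\label{expand}
-w\,\E\xi\xi'\|\bi Z-\bi Z'\|=\|\E\xi\bi Z\|^2+\tfrac12\E\xi\xi'(\|\bi Z-\bi Z'\|-w)^2 .
\end{equation}
Let $W=(\|\bi Z-\bi Z'\|^2-w^2)/(2w)$. Then $\big|\|\bi Z-\bi Z'\|-w\big|\le2|W|$, so $w\lambda(F)\le1+2(\E W^4)^{1/2}$.

The vector $(\bi Z-\bi Z')/\sqrt2$ is log-concave, with mean zero and identity covariance. For every such vector $\bi Y$ in $\R^q$, $\Var\|\bi Y\|^2$ is at most an absolute constant times $q$ \cite{Klartag25}. Hence $\E W^2=O(1)$. For polynomials of degree two in a log-concave vector, the $L^4$ norm is at most an absolute constant times the $L^2$ norm \cite{Carbery01}. So $\lambda(F)=O(q^{-1/2})$, and (\ref{blow}) completes the proof.

(c) Let $\psi_1$ be the characteristic function of one coordinate. Since $|\psi_1|^2$ is even,
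\[
b(F,\bi\theta)=\sqrt{2/\pi}\int_0^\infty A(y)B(y)^{q-1}dy,
\]
where $A(y)=\E g_1^2|\psi_1(yg_1)|^2$ and $B(y)=\E e^{-y^2(Z_1-Z_1')^2/2}$. The function $A$ is continuous and integrable, with $A(0)=1$. The function $B$ is strictly decreasing, with $B(y)=1-y^2+o(y^2)$. Laplace's method gives $w\,b(F,\bi\theta)\to1$.

It remains to find the limit of $w\lambda(F)$. The variable $W$ is a normalized sum of $q$ centered i.i.d.\ terms with finite fourth moment, so $W^4$ is uniformly integrable. Also $\|\bi Z-\bi Z'\|-w$ equals $W$ times $2w/(\|\bi Z-\bi Z'\|+w)$, a factor that is at most $2$ and tends to one in probability. We may therefore replace the last square in (\ref{expand}) by $W^2$, with an error that is $o(1)$ uniformly in $\xi$.

Put $\eta=(\|\bi Z\|^2-q)/(2w)$, and define $\eta'$ likewise. Then $W=\eta+\eta'-\langle\bi Z,\bi Z'\rangle/w$, and
\[
\tfrac12\E\xi\xi'W^2=(\E\xi\eta)^2-\frac2w\langle\E\xi\eta\bi Z,\E\xi\bi Z\rangle+\frac1{2w^2}\|\E\xi\bi Z\bi Z^T\|_{\rm HS}^2 .
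\]
The second term is $O(1/w)$, because $\eta$ and $\langle\bi u,\bi Z\rangle$ have bounded fourth moments for unit vectors $\bi u$. The third is $O(1/w^2)$, because $\Var(\bi Z^T\bi M\bi Z)\le\max(2,\beta-1)\|\bi M\|_{\rm HS}^2$ for symmetric $\bi M$. Hence
\[
w\lambda(F)=\sup_\xi\big\{\|\E\xi\bi Z\|^2+(\E\xi\eta)^2\big\}+o(1).
\]
The supremum is the largest eigenvalue of the covariance matrix of $(\bi Z,\eta)$. Since $\Var\,\eta=(\beta-1)/8$ and $\|\E\eta\bi Z\|^2=\gamma^2/8$, it is also the largest eigenvalue of
\[
\begin{pmatrix}1&\gamma/\sqrt8\\ \gamma/\sqrt8&(\beta-1)/8\end{pmatrix},
\]
namely $\{\beta+7+\sqrt{(\beta-9)^2+32\gamma^2}\}/16$. The efficiency tends to its reciprocal. \eop

\end{document}
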